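\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{property}{Property}
\newtheorem{cor}{Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lower bounds for the less-than Green's function on a 2D mesh: limits of preprocessing and of multigrid sweeps\\ (with technical appendix)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}\quad
The FIND algorithm, as extended by Li and Darve, computes the diagonal of $\bG^<=\bA^{-1}\bSigma\bA^{-\dagger}$ on an $N_x\times N_y$ mesh, $N_x\le N_y$, in $O(N_x^2N_y)$ operations. They asked whether multigrid could do this in linear time. We prove two lower bounds for diagonal $\bSigma$.

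The first concerns exact arithmetic. Fix any five-point operator with real nonzero hopping terms. For almost every potential, the diagonal of $\bG^<$ requires $\Omega(N_x^{\omega-1}N_y)$ multiplications and divisions, \emph{even if everything that depends on $\bA$ alone is free}. Here $\omega$ is the exponent of matrix multiplication. FIND with fast matrix products attains this exponent.

The second concerns approximation. We count the bits that must cross a section of the device to give every charge density to relative error $\eps\le1/24$, when $\bA$ is known, $\bSigma\ge0$ has a bounded exponent range, and local computation is free. For $2N_x+2\le N_y=O(N_x)$, the worst case is $\Theta(N_x\eps^{-1}\log(2\eps N_x))$ if $\eps\ge1/N_x$, and $\Theta(N_x^2\log(2/(\eps N_x)))$ otherwise. A clean wire with one tunnel barrier attains it. For this device, a scheme built from standard V-cycles and linear solves, with words of $O(\log N_x)$ bits, needs $\Omega(N_x)$ of them to reach $\eps=N_x^{-2}$.

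\bigskip
\noindent{\large\bf Main Notations}

\medskip
\noindent\begin{tabular}{lp{350pt}}
\toprule
$N_x,N_y,n$ & the mesh has $N_y$ layers of $N_x$ nodes; $N_x\le N_y$ and $n=N_xN_y$\\
$\bA,\bG^r,\bG^<$ & device matrix, retarded and less-than Green's functions\\
$\sigma,\rho$ & diagonals of $\bSigma$ and of $\bG^<$\\
$\bK$ & the matrix with entries $|\bG^r_{zv}|^2$, so that $\rho=\bK\sigma$\\
$V$ & real on-site potential\\
$\cU,\cR$ & the blocks that FIND computes for a cluster from $\bA$ and from $\bSigma$\\
$\omega$ & exponent of matrix multiplication over $\mathbb C$\\
$\eps$, $\cI(N_x,\eps)$ & relative error, and the bit count in Eq.~\eqref{eq:I}; logarithms are to base 2\\
\bottomrule
\end{tabular}

\section{Introduction}

In the non-equilibrium Green's function description of a nano-device, the charge density at one energy is read from the diagonal of
\[
\bG^<=\bG^r\,\bSigma\,[\bG^r]^\dagger,\qquad \bG^r=\bA^{-1}.
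\]
We call $\bA$ a \emph{device matrix} if it has the pattern of the five-point stencil, except that the diagonal blocks of the first and last layers may be dense. These two blocks model the contacts. As is usual, the scattering self-energy is diagonal: $\bSigma=\diag(\sigma)$ with $\sigma$ real. The densities are then
\begin{equation}\label{eq:rho}
\rho_z=\bG^<_{zz}=\sum_v|\bG^r_{zv}|^2\sigma_v,\qquad\text{that is,}\qquad \rho=\bK\sigma .
\end{equation}

Li and Darve~\cite{LD} extended FIND~\cite{LAKD} to evaluate~\eqref{eq:rho} in $O(N_x^2N_y)$ operations, and then lowered the constant. Their conclusion leaves open whether multigrid can be adapted to produce the diagonals of $\bG^r$ and $\bG^<$ in linear time.

There is a reason to hope for such an improvement. Like the solution of $\bA u=b$, Eq.~\eqref{eq:rho} is a linear map from $n$ numbers to $n$ numbers. Once $\bA$ is factored, a solve costs only $O(n\log N_x)$. One might expect some preprocessing of $\bA$, or a few calls to a good solver, to make~\eqref{eq:rho} equally cheap. Our results are as follows.
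\begin{itemize}
\item For real nonzero hopping terms and almost every potential, no preprocessing of $\bA$ lowers the exponent of the exact cost of~\eqref{eq:rho}. That cost is $N_x^{\omega-1+o(1)}N_y$ (Section~\ref{sec:arith}).
\item For an explicit tunnel junction with $N_y\ge2N_x+2$, we bound from below the information that must cross one section of the device to approximate $\rho$. The algorithm may be nonlinear, adaptive and randomized (Section~\ref{sec:junction}).
\item For bounded aspect ratio and $\sigma\ge0$ of bounded exponent range, this bound is optimal up to a constant factor at every accuracy $\eps\le1/24$ (Section~\ref{sec:compress}).
\item The multigrid question has a negative worst-case answer, for both diagonals, among schemes whose cycles pass $O(N_x)$ words of logarithmic length across a section and whose error is polynomially small (Section~\ref{sec:multigrid}).
\end{itemize}
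The statements appear in the main text and the longer proofs in the appendix.

We first relate these results to other work. The classical $\Omega(N^3)$ bound for an $N\times N$ mesh~\cite{George,HMR}, and the communication bounds derived from it~\cite{BDHS}, apply to Gaussian elimination. Later algorithms for $\bG^<$, such as~\cite{HZA}, improve the constant. For general graphs, accurate traces of inverses and effective resistances are as hard as triangle detection~\cite{MNSUW,DKS}. These lower bounds charge for processing the matrix, so they say nothing once that processing is free. Approximate methods that rely on decay or on low numerical rank~\cite{Etter,MO} can be much faster when their assumptions hold. Engquist and Zhao~\cite{EZ} bound from below the numerical rank of the Helmholtz Green's function itself. Across a section of our mesh, that rank is at most $N_x$, whereas the obstruction found here has size $N_x^2$.

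Several ideas in the proofs are borrowed. Lower bounds with free preprocessing of algebraically independent data go back to Motzkin and Belaga, and the linearization of programs to Strassen; see~\cite{BCS}. The expansion of $\bG^r$ in shortest paths is the forward-scattering approximation of~\cite{NSS}. Bounding information transfer by the rank of a matrix of derivatives follows Abelson~\cite{Abelson}.

The closest work to Section~\ref{sec:info} is on sketching quadratic forms in dimension $d$. Up to logarithms, a sketch that answers any one query has size $d/\eps^2$ for general positive semidefinite matrices and $d/\eps$ for graph Laplacians~\cite{ACKQWZ,JS}. Counting regular graphs to bound sketch sizes is used in~\cite{CKST}. We show that a constant-hopping Schr\"odinger operator on a planar mesh realizes the Laplacian of a complete graph. We also obtain the rate $d/\eps$ for arbitrary fixed lists of sources and queries. That proof combines sparsification~\cite{BSS,CHS}, Maurey's sampling argument~\cite{Pisier}, and a list of corrections in the manner of Aaronson~\cite{Aaronson}.

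\section{Previous work}

\subsection{Brief description of FIND and its cost}

FIND arranges the mesh in a binary tree of clusters. For each cluster, and for the complement of each cluster, it eliminates the inner nodes and keeps two blocks indexed by the boundary nodes $\mathsf B$. If $\mathsf S$ is the set eliminated in a merge and $\mathcal L=\bA(\mathsf B,\mathsf S)\bA(\mathsf S,\mathsf S)^{-1}$, the updates of~\cite{LD} are
\begin{align*}
\cU&=\bA(\mathsf B,\mathsf B)-\mathcal L\bA(\mathsf S,\mathsf B),\\
\cR&=\bSigma(\mathsf B,\mathsf B)-\mathcal L\bSigma(\mathsf S,\mathsf B)-\bSigma(\mathsf B,\mathsf S)\mathcal L^\dagger+\mathcal L\bSigma(\mathsf S,\mathsf S)\mathcal L^\dagger ,
\end{align*}
where the blocks on the right are the current ones. Fast matrix products can be used here, as in any nested dissection method~\cite{LRT}.

\begin{property}\label{prop:fast}
Let $\delta>0$. If all principal minors of a device matrix are nonzero, FIND computes $\rho$ from $\bA$ and $\sigma$ in $O(N_x^{\omega-1+\delta}N_y)$ arithmetic operations.
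\end{property}

\begin{proof}
Make each contact layer a single leaf. Divide the rest into $O(N_y/N_x)$ nearly square pieces, merged in order, and bisect each piece recursively. For each dyadic $a\le N_x$ there are $O(n/a^2)$ steps, each made of a bounded number of products and inversions of order $O(a)$. No pivoting is needed, so a step costs $O(a^{\omega+\delta})$. The sum over $a$ is geometric.
\end{proof}

With the recently announced bound $\omega\le9/4$~\cite{OpenAI}, this is $O(N_x^{5/4+\delta}N_y)$. None of our proofs uses a numerical bound on $\omega$.

\subsection{Two results that we use}

A trilinear form has \emph{border rank} at most $r$ if it is a limit of sums of $r$ products of three complex linear forms. The forms with this property are the common zeros of a family of polynomials with rational coefficients. The property survives limits and linear substitutions in each of the three groups of variables~\cite{BCS}.

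\begin{property}[Sch\"onhage~\cite{Schonhage}]\label{prop:sch}
Let $m\ge2$, and let $X_j,Y_j,Z_j$ be $m\times m$ matrices of independent variables. Then $\sum_{j=1}^q\tr(Z_jY_jX_j)$ has border rank at least $qm^\omega$.
\end{property}

\begin{property}[de Carli Silva, Harvey and Sato~\cite{CHS}]\label{prop:sparse}
Let $B_v$ be finitely many positive semidefinite $d\times d$ matrices with sum $B$. There are weights $s_v\ge0$, only $O(d)$ of them nonzero, such that $B\preceq\sum_vs_vB_v\preceq2B$.
\end{property}

The Hermitian case of Property~\ref{prop:sparse} follows from the real case by identifying $\mathbb C^d$ with $\mathbb R^{2d}$.

\section{Operation count with free preprocessing}\label{sec:arith}

A \emph{program for $\bA$} is a finite sequence of real additions, subtractions, multiplications and divisions that computes $\rho$ for all $\sigma$ in some nonempty open set. It may use arbitrary real constants. Both the sequence and the constants may depend on $\bA$ in any way. For example, it may use all of $\bG^r$ and any factorization of $\bK$. Programs with finitely many branches are covered too, because some branch is followed on an open set.

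Fix a device matrix $\bA_0$ whose entries between neighboring nodes outside the contact layers are real and nonzero. Its diagonal and its contact blocks are arbitrary complex numbers, so any energy, broadening and leads are allowed. Let $\mathbb F$ be the field generated by the real and imaginary parts of its entries. Call $V\in\mathbb R^n$ \emph{generic} if its coordinates are algebraically independent over $\mathbb F$. Since $\mathbb F$ is countable, almost every $V$ is generic. In particular, a random potential with a density is generic with probability one, however weak the disorder.

\begin{thm}\label{thm:arith}
Let $6\le N_x\le N_y$, $m=\lfloor N_x/2\rfloor-1$ and $q=\lfloor(N_y-1)/(2m+1)\rfloor$. Let $\bA_0$ be as above and let $V$ be generic. Every program for $\bA=\bA_0-\diag(V)$ performs at least
\[
\tfrac12\,q\,m^\omega=\Omega(N_x^{\omega-1}N_y)
\]
multiplications and divisions.
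\end{thm}

Generic potentials make all principal minors nonzero, so Property~\ref{prop:fast} matches this exponent without any preprocessing. On square meshes, $\bK$ can therefore be applied exactly in $n^{1+o(1)}$ operations for generic $V$ if and only if $\omega=2$.

The proof has two steps. A program is only required to work for one potential, but we show that it still controls the derivative of $\bK$ with respect to the potential. That derivative has three indices: a source, a perturbed site and an observed site. We place them in three quadrants of a square and let the potential become large. The derivative then tends, after changes of basis, to the trace of a product of three arbitrary $m\times m$ matrices. See Appendix~\ref{app:arith}.

The same limit gives a bound that does not involve $\omega$. A \emph{cut} separates the first few layers, called the left side, from the remaining ones.

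\begin{cor}\label{cor:rank}
Under the assumptions of Theorem~\ref{thm:arith}, consider a cut with at least $m+1$ layers on each side. The block of $\bK$ that maps sources on the left to densities on the right has rank at least $m^2/3$.
\end{cor}

Thus an exact program passes $\Omega(N_x^2)$ numbers across the cut, as FIND does with $\cR$. A solve needs far fewer.

\begin{property}\label{prop:rank}
For every invertible device matrix and every cut, both off-diagonal blocks of $\bG^r$ have rank at most $N_x$.
\end{property}

\begin{proof}
Among vectors supported on one side, those that vanish on the layer next to the cut form a subspace of codimension $N_x$. The matrix $\bA$ maps this subspace injectively to vectors supported on the same side. The off-diagonal block of $\bG^r$ vanishes on the image.
\end{proof}

\section{Information that must cross the device}\label{sec:info}

Multigrid is an approximate method, so we now allow errors. Fix $\bA$ and a cut. Each side knows $\bA$ and its own part of $\sigma$. We assume that each $\sigma_v$ is zero or lies in $[2^{-n},2^n]$, so that its exponent fits in $O(\log n)$ bits. Each side must output, at its own nodes, numbers $\tilde\rho_z$ with
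\begin{equation}\label{eq:acc}
|\tilde\rho_z-\rho_z|\le\eps\rho_z .
\end{equation}
The two sides follow a two-party \emph{protocol}. They may compute without limit, share random bits, and exchange messages in any number of rounds. For every input, all outputs must be correct with probability at least $2/3$. The cost is the largest number of bits exchanged. Define
\begin{equation}\label{eq:I}
\cI(N_x,\eps)=
\begin{cases}
\dfrac{N_x}{\eps}\,\log(2\eps N_x), & \eps\ge1/N_x,\\[8pt]
N_x^2\,\log\dfrac{2}{\eps N_x}, & \eps\le1/N_x.
\end{cases}
\end{equation}

\subsection{A tunnel junction}\label{sec:junction}

Put $W=N_x+1$ and assume $N_y\ge2W$. Number the nodes $(x,y)$ with $1\le x\le N_x$ and $-W\le y<N_y-W$. For $1\le a\le N_x$, let
\[
\theta_a=\pi a/W,\qquad \phi_a(x)=\sqrt{2/W}\,(-1)^x\sin(\theta_ax).
\]
Start from the adjacency matrix of the mesh. Subtract $30$ from the diagonal in layer $y=0$, and add $\sum_ae^{\ii\theta_a}\phi_a\phi_a^T$ to the first and last diagonal blocks. Call the result $\bA_J$. It describes a clean wire with unit hopping at the center of the band, with two ideal semi-infinite leads and a barrier one layer thick. We cut between $y=-1$ and $y=0$.

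At this energy the stencil is, up to signs, the discrete wave equation, whose characteristics are the diagonals. We label a node with $x+y$ even by the two diagonals through it:
\[
\{i,j\}=\Bigl\{\frac{y+x}{2},\ \frac{y-x}{2}\Bigr\}\pmod W .
\]
Every pair of distinct elements of $\mathbb Z_W$ occurs in any $W$ consecutive layers. Indeed, for $0\le j<i<W$ the node $(i-j,i+j)$ of the infinite strip has label $\{i,j\}$, and the maps $(x,y)\mapsto(W-x,y\pm W)$ preserve labels.

For each pair, choose a \emph{source} with that label in the layers $-W\le y<0$, and a \emph{target} with that label in the layers $0\le y<W$. A vector $\sigma$ supported on the sources is then a weighted graph on $\mathbb Z_W$. Write $d_v=e_i-e_j$ for a node $v$ with label $\{i,j\}$; the sign will not matter. The Laplacian of the graph is $L(\sigma)=\sum_v\sigma_vd_vd_v^T$.

\begin{property}[imaging]\label{prop:image}
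The matrix $\bA_J$ is invertible, and the block of its inverse on the first $2W$ layers has spectral norm at most $W^2$. There is a $W\times W$ matrix $F$ such that
\[
\bG^r_{zv}=\pm\tfrac1{60}\,d_z^TFd_v\qquad\text{for every source $v$ and target $z$}.
\]
Moreover, $\|F\|_2\le1$, and every row of $F-I$ has absolute sum at most $1/9$.
\end{property}

Consequently $3600\,\rho_z=d_z^TFL(\sigma)F^\dagger d_z$. If $F$ were the identity, this would be the sum of the degrees of $i$ and $j$ plus twice the weight of the edge $\{i,j\}$. So each of about $N_x^2/2$ sources has its own image behind the barrier, although the barrier layer has only $N_x$ nodes. An image stands out at accuracy $\eps$ as long as the degrees are below a constant times $1/\eps$.

\begin{thm}\label{thm:lower}
Let $N_x$ be sufficiently large and $N_y\ge2N_x+2$. Consider $\bA_J$ with the cut above.
\begin{enumerate}
\item[(a)] For $0<\eps\le1/24$, every protocol that achieves~\eqref{eq:acc} exchanges $\Omega(\cI(N_x,\eps))$ bits.
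\item[(b)] Suppose instead that the input is a real potential $V$ on the left side, with $|V_v|\le2N_x^{-8}$. Every protocol that computes the diagonal of $(\bA_J-\diag(V))^{-1}$ to absolute error $N_x^{-10}$ exchanges $\Omega(N_x^2\log N_x)$ bits.
\end{enumerate}
The implied constants are absolute.
\end{thm}

Property~\ref{prop:image} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:junction}.

\subsection{Optimal compression at a cut}\label{sec:compress}

FIND summarizes the sources on one side of a cut by the $N_x^2$ entries of $\cR$. The standard approximate alternative averages $|(\bG^r\bSigma^{1/2}\xi)_z|^2$ over $O(\eps^{-2}\log n)$ random vectors $\xi$, as in~\cite{SS}. By Property~\ref{prop:rank}, it passes $O(N_x\eps^{-2}\log n)$ numbers across the cut. At intermediate accuracies, neither is optimal.

\begin{thm}\label{thm:upper}
Let $0<\eps<1$ and $k=\lceil6N_x/\eps\rceil$. For every invertible device matrix and every cut, a deterministic protocol achieves~\eqref{eq:acc} with one message in each direction, of length at most
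\[
\log\binom{2n+2k}{2k}+O(N_x\log n).
\]
If $N_y=O(N_x)$, this is $O(\cI(N_x,\eps))$.
\end{thm}

See Appendix~\ref{app:upper}. The theorem bounds the length of the messages and makes no claim about the time needed to form them. With Theorem~\ref{thm:lower}(a), it shows that the worst-case cost is $\Theta(\cI(N_x,\eps))$ whenever $\eps\le1/24$ and $2N_x+2\le N_y=O(N_x)$.

\subsection{Consequences for multigrid}\label{sec:multigrid}

Consider an algorithm whose data are attached to mesh nodes, with each input and output at its own node. Fix a constant $C$. A \emph{sweep} is any stage of the algorithm during which at most $CN_x$ words cross the cut. The following are sweeps:
\begin{itemize}
\item a relaxation step with a bounded stencil, an inner product, or any pointwise operation, linear or not;
\item a V-cycle with standard coarsening, and with bounded stencils, unknowns per point and smoothing steps, since level $\ell$ has $O(\lceil N_x/2^\ell\rceil)$ points along the cut;
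\item a complete solve with the fixed matrix $\bA$ or $\bA^\dagger$, with the $2N_x$ numbers given by Property~\ref{prop:rank} sent at working precision.
\end{itemize}
Because of the last item, the obstruction below remains even with an ideal solver. Dividing the bounds of Theorem~\ref{thm:lower} by the number of bits in a sweep gives the following.

\begin{cor}\label{cor:mg}
In the setting of Theorem~\ref{thm:lower}(a), with words of $O(\log(N_x/\eps))$ bits, the number of sweeps is
\[
\Omega\bigl(\min\{N_x,1/\eps\}/\log N_x\bigr).
\]
It is $\Omega(1/\eps)$ if $\eps\ge N_x^{-1/2}$, and $\Omega(N_x)$ if $\eps\le N_x^{-2}$. In the setting of Theorem~\ref{thm:lower}(b), with words of $O(\log N_x)$ bits, it is $\Omega(N_x)$.
\end{cor}

\noindent{\it Section Summary.}\ \ A convergent multigrid solver reaches accuracy $\eps$ in $O(\log(1/\eps))$ cycles. For the charge density of the junction, the number of cycles must grow like $1/\eps$, up to a logarithm, until it reaches the order of $N_x$. If every cycle visits the whole mesh, accuracy $N_x^{-2}$ costs $\Omega(N_x^2N_y)$ operations. This is the order of FIND with ordinary matrix products.

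\section{Conclusion and discussion}

We have compared the diagonal of $\bG^<$ with a linear solve in two models. In exact arithmetic, for real nonzero hopping and generic potentials, FIND with fast products has the optimal exponent at every aspect ratio. This remains true if all work on $\bA$ is free. In the approximate setting, we determined the worst-case information that crosses a cut, up to a constant, for $2N_x+2\le N_y=O(N_x)$.

Each bound has limits. Theorem~\ref{thm:arith} is superlinear only if $\omega>2$, and it does not apply to approximate answers or to special potentials. Corollary~\ref{cor:mg} needs no assumption on $\omega$, but it concerns a worst-case device at an energy inside the band. It does not exclude multilevel methods that carry $N_x^2$ words across a cut in one pass, as FIND does. Nor does it exclude fast methods for energies outside the spectrum.

Theorem~\ref{thm:upper} raises an algorithmic question that we leave open. The information needed for accuracy $\eps$ is that of about $1/\eps$ solves, whereas random probing uses about $1/\eps^2$. It would be useful to attain the smaller rate with a comparable amount of local work.

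\appendix

\section{Proof of the operation count}\label{app:arith}

We use the coordinates $p_v=-1/V_v$ and write $P=\diag(p)$. Then
\[
\bG^r(p)=(I+P\bA_0)^{-1}P .
\]
This formula also makes sense when some $p_v$ vanish. For real $p$, the entries of $\bK(p)$ are rational functions with coefficients in $\mathbb F$, regular near $p=0$. Let $T(p)$ be the trilinear form with coefficients
\[
T_{zuv}(p)=\partial\bK_{zv}/\partial p_u .
\]

\subsection{From one program to the derivative}

\begin{property}\label{prop:deriv}
Suppose that, for one generic potential, some program has $s$ multiplications and divisions. Then $T(p)$ has border rank at most $2s$ for every real $p$ near $0$.
\end{property}

\begin{proof}
Let $p^*$ correspond to the given potential. Its coordinates are algebraically independent over $\mathbb F$.

Differentiate the program with respect to $\sigma$ at a point of the open set where it is correct. Constants have differential zero. A sum or difference gives $dg=dg'\pm dg''$. A product or quotient gives $dg=\alpha'dg'+\alpha''dg''$ for two real numbers $\alpha',\alpha''$. We obtain an acyclic network in which $2s$ edges carry weights $\alpha^*_1,\dots,\alpha^*_{2s}$ and all other edges carry $\pm1$. The Jacobian is the sum of the weights of the paths from inputs to outputs. Hence
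\begin{equation}\label{eq:phi}
\bK(p^*)=\Phi(\alpha^*),
\end{equation}
where $\Phi$ is a matrix of polynomials with integer coefficients. A path uses an edge $e$ at most once. So $\partial\Phi/\partial\alpha_e$ is a column, recording paths from $e$ to the outputs, times a row, recording paths from the inputs to $e$. It has rank at most one.

By algebraic independence, $\partial/\partial p_u$ defines a derivation of the field $\mathbb F(p^*)$. In characteristic zero it extends to a derivation $D_u$ of $\mathbb F(p^*,\alpha^*)$~\cite[Ch.~VIII, \S5]{Lang}. Applying $D_u$ to~\eqref{eq:phi} gives
\[
T_{zuv}(p^*)=\sum_{e=1}^{2s}(D_u\alpha_e^*)\,\frac{\partial\Phi_{zv}}{\partial\alpha_e}(\alpha^*).
\]
Thus $T(p^*)$ is a sum of $2s$ products of linear forms.

Let $f$ be a polynomial with rational coefficients that vanishes on all forms of border rank at most $2s$. Then $f(T(p))$ is a rational function over $\mathbb F$ that vanishes at $p^*$. It therefore vanishes identically, which proves the claim.
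\end{proof}

\subsection{The limit of large potentials}

Place $q$ squares of $2m\times2m$ nodes in the mesh, outside the contact layers and separated from one another by at least one layer. This is possible because $q(2m+1)+1\le N_y$. Set $p=0$ outside the squares and $p=tw$ inside, with $w$ real and $t$ small.

The series $\bG^r=\sum_{k\ge0}(-P\bA_0)^kP$ is a sum over walks. A walk that leaves the squares has weight zero. So $\bK_{zv}=0$ for $z$ and $v$ in different squares, and the entries within one square depend only on the weights in that square. The restriction of $T$ to indices in the squares is therefore a direct sum of $q$ forms. We study one of them.

Divide the square into four $m\times m$ quadrants $Q_{00},Q_{10},Q_{01},Q_{11}$. The first subscript is $1$ for the larger values of $x$, and the second is $1$ for the larger values of $y$. A path is \emph{monotone} if each step increases $x$ or $y$ by one. Its weight is the product of the $w$ at its nodes and of the entries $-(\bA_0)_{v'v}$ for its steps $v\to v'$. These weights are real. Let $\pi(z,v)$ be the total weight of the monotone paths from $v$ to $z$, and write $|(x,y)|=x+y$.

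For $v\in Q_{00}$ and $z\in Q_{11}$, the shortest walks are exactly the monotone paths. Hence
\begin{equation}\label{eq:limit}
\bK_{zv}(tw)=t^{2(|z|-|v|+1)}\bigl(\pi(z,v)^2+O(t)\bigr),
\end{equation}
where the expression in parentheses is analytic in $(t,w)$.

Differentiate with respect to $w_u$ for $u\in Q_{10}$. Then put $w=\lambda$ on $Q_{01}$ and $w=1$ on the other quadrants. Since $w_u=1$, the derivative of $\pi(z,v)$ is $\pi(z,u)\pi(u,v)$. The powers of $t$ and a factor of $2$ can be absorbed by scaling the variables. Letting $t\to0$ leaves the form
\begin{equation}\label{eq:tri}
\sum_{v\in Q_{00}}\ \sum_{u\in Q_{10}}\ \sum_{z\in Q_{11}}\pi(z,u)\,\pi(u,v)\,\pi(z,v)\;\xi_v\eta_u\zeta_z .
\end{equation}
By Property~\ref{prop:deriv}, the direct sum of these $q$ forms has border rank at most $2s$, for every $\lambda$.

\subsection{Three triangular bases}

A monotone path from $Q_{00}$ to $Q_{11}$ visits exactly one of $Q_{10}$ and $Q_{01}$. Write $\pi=\pi_1+\pi_2$ accordingly.

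Adjacent quadrants are joined by $m$ edges, which we number in increasing order. Split every path at these edges, and count the weight of such an edge with the piece before it. Summing the weights of the pieces defines the following vectors in $\mathbb R^m$, with one entry for each edge. In the last column, $(i,j)\in\{1,\dots,m\}^2$ is the position of the node within its own quadrant.
\begin{center}
\begin{tabular}{llll}
\toprule
\emph{Node} & \emph{Vector} & \emph{Pieces} & \emph{Support}\\
\midrule
$v\in Q_{00}$ & $a_v$ & from $v$, leaving for $Q_{10}$ & indices $\ge j$\\
 & $a'_v$ & from $v$, leaving for $Q_{01}$ & indices $\ge i$\\
$u\in Q_{10}$ & $b_u$ & entering from $Q_{00}$, to $u$ & indices $\le j$\\
 & $b'_u$ & from $u$, leaving for $Q_{11}$ & indices $\ge i$\\
$z\in Q_{11}$ & $c_z$ & entering from $Q_{10}$, to $z$ & indices $\le i$\\
 & $c'_z$ & entering from $Q_{01}$, to $z$ & indices $\le j$\\
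\bottomrule
\end{tabular}
\end{center}
In each row, the entry with index equal to the stated $i$ or $j$ comes from a single straight path, so it is nonzero. The $m^2$ matrices $a_v{a'_v}^T$ are therefore triangular with respect to the matrix units, in a product order, and form a basis of the $m\times m$ matrices. The same holds for the $b'_ub_u^T$ and for the $c'_zc_z^T$. Thus
\[
X=\sum_v\xi_v\,a_v{a'_v}^T,\qquad Y=\sum_u\eta_u\,b'_ub_u^T,\qquad Z=\sum_z\zeta_z\,c'_zc_z^T
\]
are invertible changes of variables. They do not depend on $\lambda$.

Let $B(\lambda)_{li}$ be the total weight of the pieces that enter $Q_{01}$ at $(i,1)$ and leave it from $(m,l)$. Then
\[
\pi(u,v)=b_u^Ta_v,\qquad \pi(z,u)=c_z^Tb'_u,\qquad \pi_2(z,v)={c'_z}^TB(\lambda)a'_v .
\]

\begin{property}\label{prop:B}
The matrix $B(\lambda)$ is invertible for $\lambda\ne0$, and $B(\lambda)^{-1}\to0$ as $\lambda\to\infty$.
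\end{property}

\begin{proof}
By Lindstr\"om's lemma~\cite{Lindstrom}, $\det B(1)$ is a signed sum over families of disjoint monotone paths joining the $m$ starting nodes to the $m$ ending nodes. There is exactly one such family. Indeed, $(m,1)$ is both a start and an end, so it is a path by itself. Every other path must begin with a step from $(i,1)$ to $(i,2)$ and finish with a step from $(m-1,l)$ to $(m,l)$. What remains is the same problem of size $m-1$. Hence $\det B(1)\ne0$.

A piece from $(i,1)$ to $(m,l)$ has $m-i+l\ge1$ nodes. So $B(\lambda)$ is a row and column scaling of $B(1)$, and $(B(\lambda)^{-1})_{il}=\lambda^{-(m-i+l)}(B(1)^{-1})_{il}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
In the new variables, the form~\eqref{eq:tri} is
\[
\tr\bigl(ZYXB(\lambda)^T\bigr)+\Psi(X,Y,Z).
\]
The trilinear form $\Psi$ comes from $\pi_1$ and does not depend on $\lambda$. Substitute $X=X'B(\lambda)^{-T}$ and let $\lambda\to\infty$. By Property~\ref{prop:B}, the limit is $\tr(ZYX')$. Doing this in all $q$ squares and applying Property~\ref{prop:sch} gives $2s\ge qm^\omega$.
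\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Use one square, with $Q_{00}$ and $Q_{10}$ on the left of the cut and the other quadrants on the right. Let $r$ be the rank of the block at the generic point. Its minors of order $r+1$ vanish there, and hence identically. By~\eqref{eq:limit}, the matrix with entries $\pi(z,v)^2$ has rank at most $r$ for every $w$.

Take $w=1$ throughout the square. Then, in turn, set $w=0$ on $Q_{01}$ or on $Q_{10}$. This shows that the entrywise squares $\pi^2$, $\pi_1^2$ and $\pi_2^2$ each have rank at most $r$. So the entrywise product $\pi_1\pi_2$ has rank at most $3r$.

We have $\pi_1(z,v)=c_z^TB_1a_v$, where $B_1$ is invertible by the mirror image of the argument for $B(1)$. Therefore
\[
\pi_1(z,v)\pi_2(z,v)=(c_z\otimes c'_z)^T\bigl(B_1\otimes B(1)\bigr)(a_v\otimes a'_v).
\]
This is a product of three invertible matrices of order $m^2$, so $3r\ge m^2$.
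\end{proof}

\section{Proofs for the tunnel junction}\label{app:junction}

\begin{proof}[Proof of Property~\ref{prop:image}]
The $\phi_a$ are an orthonormal basis of eigenvectors of the adjacency matrix of one layer, with eigenvalues $-2\cos\theta_a$. In mode $a$, with $\theta=\theta_a$, the matrix $\bA_J$ acts by
\[
f\mapsto f(y+1)+f(y-1)-2\cos\theta\,f(y)-30\,\delta_{y0}f(0).
\]
The value just beyond either end is understood to be $e^{\ii\theta}$ times the value at that end. Direct substitution shows that the inverse is
\[
g_a(y,y')=\frac{1}{2\ii\sin\theta}\left(e^{\ii\theta|y-y'|}+\frac{30}{2\ii\sin\theta-30}\,e^{\ii\theta(|y|+|y'|)}\right).
\]
Since $|g_a|\le1/\sin\theta\le W/2$, its block on $2W$ layers has norm at most $W^2$. This proves the first assertion.

For $y\ge0>y'$, the formula reduces to $g_a=e^{\ii\theta(y-y')}/(2\ii\sin\theta-30)$. So for a target $z=(x,y)$ and a source $v=(x',y')$,
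\[
\bG^r_{zv}=\pm\frac2W\sum_{a=1}^{W-1}\frac{\bigl(e^{\ii\theta_ay}\sin\theta_ax\bigr)\bigl(e^{-\ii\theta_ay'}\sin\theta_ax'\bigr)}{2\ii\sin\theta_a-30}.
\]
Let $\chi_a=W^{-1/2}(e^{2\ii\theta_ak})_{k\in\mathbb Z_W}$, for $0\le a<W$, be the Fourier basis. By the definition of the labels,
\[
e^{\ii\theta_ay}\sin\theta_ax=\pm\frac{\sqrt W}{2\ii}\,d_z^T\chi_a ,
\]
with a sign independent of $a$. Use this identity for $z$ and its conjugate for $v$, and note that $d_z^T\chi_0=0$. We obtain $\bG^r_{zv}=\pm\frac1{60}d_z^TFd_v$, where
\[
F=\Bigl(I-\frac{\ii}{30}S\Bigr)^{-1},\qquad S=\sum_{a=0}^{W-1}2\sin\theta_a\,\chi_a\chi_a^\dagger .
\]
As $S$ is Hermitian, $\|F\|_2\le1$.

Let $M$ be the transition matrix of the simple random walk on $\mathbb Z_W$. Its eigenvalues are $\cos2\theta_a$, so $S=\sqrt2\,(I-M)^{1/2}$. The Taylor coefficients of $(1-t)^{1/2}$ have absolute sum $2$. Hence the absolute row sums of $S$ are at most $2\sqrt2<3$. Those of $F-I$ are then at most $\sum_{k\ge1}10^{-k}=1/9$.
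\end{proof}

\begin{property}[separation]\label{prop:sep}
Let $\sigma\ne\sigma'$ be weighted graphs on $\mathbb Z_W$ with the same weighted degree at each vertex, and let $\mu=\max_v|\sigma_v-\sigma'_v|$. There is a target $z$ such that
\[
\Bigl|\sum_v|\bG^r_{zv}|^2(\sigma_v-\sigma'_v)\Bigr|>\frac{\mu}{3600}
\qquad\text{and}\qquad
\Bigl|\sum_v(\bG^r_{zv})^2(\sigma_v-\sigma'_v)\Bigr|>\frac{\mu}{3600}.
\]
\end{property}

\begin{proof}
The matrix $\Delta=L(\sigma)-L(\sigma')$ has zero diagonal. Its largest entry in modulus is $|\Delta_{ij}|=\mu$ for some pair $\{i,j\}$. Let $z$ be the target with this label, so that $|d_z^T\Delta d_z|=2\mu$.

After multiplication by $3600$, the two sums are $d_z^TF\Delta F^\dagger d_z$ and $d_z^TF\Delta F^Td_z$. Every entry of $F\Delta F^\dagger-\Delta$ and of $F\Delta F^T-\Delta$ has modulus at most $(\frac29+\frac1{81})\mu<\mu/4$. Only four entries contribute to each quadratic form, and the claim follows.
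\end{proof}

We use two families of bipartite graphs, whose sides are two fixed disjoint sets of $h=\lfloor W/2\rfloor$ vertices. Within each family, all graphs have the same degrees.
\begin{itemize}
\item The family $\cF_1(k)$ consists of the sums of $k$ perfect matchings. Its maximum degree is $D=k$, and distinct members have $\mu\ge1$. There are $(h!)^k$ sequences of matchings. A given sum arises from at most $(k!)^h$ of them, since a sequence is determined by ordering the $k$ edges at each vertex of one side. Hence
\[
\log|\cF_1(k)|\ge hk\log\frac{h}{ek}.
\]
\item The family $\cF_2(\tau)$, for a power of two $\tau$, uses $2g$ vertices on each side, where $g=\lceil h/6\rceil$. The weights form a $g\times g$ array of blocks
\[
\begin{pmatrix}1+t&2-t\\2-t&1+t\end{pmatrix},\qquad t\in\{0,1/\tau,\dots,1\},
\]
with $t$ chosen separately in each block. Here $D=3g$, distinct members have $\mu\ge1/\tau$, and $\log|\cF_2(\tau)|=g^2\log(\tau+1)$.
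\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\cF$ is a family of inputs that vanish on the right, and that no output on the right is correct for two of them. By averaging, the random bits can be fixed so that the protocol succeeds on two thirds of $\cF$. The output on the right is then a function of the transcript. These inputs therefore have distinct transcripts, and the cost is at least $\log|\cF|-2$. It remains to choose $\cF$.

(a) A graph of maximum degree $D$ has $\|L(\sigma)\|_2\le2D$. Since $\|F\|_2\le1$ and $\|d_z\|^2=2$, every target has $\rho_z\le4D/3600$. An output correct for both $\sigma$ and $\sigma'$ would force
\[
|\rho_z-\rho'_z|\le\eps(\rho_z+\rho'_z)\le8D\eps/3600 .
\]
By Property~\ref{prop:sep}, this is impossible if $8D\eps\le\mu$.

Let $k=\lfloor1/(24\eps)\rfloor$, so that $k\ge1/(48\eps)$. If $k\le h/6$, take $\cF_1(k)$, which satisfies the condition. We have $h/(ek)\ge\max\{2,\,2\eps N_x\}$. So $\log|\cF_1(k)|=\Omega(\cI)$ when $\eps\ge1/N_x$. When $\eps<1/N_x$, the assumption $k\le h/6$ forces $\eps=\Theta(1/N_x)$, and then $\cI=O(N_x^2)=O(hk)$.

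If $k>h/6$, then $g\le k$. Take $\cF_2(\tau)$, with $\tau$ the largest power of two such that $g\tau\le k$. The condition holds because $24g\tau\eps\le1$. Since $\tau\ge\max\{1,k/(2g)\}$,
\[
\log|\cF_2(\tau)|=\Omega\Bigl(N_x^2\log\Bigl(2+\frac1{\eps N_x}\Bigr)\Bigr)=\Omega(\cI).
\]

(b) Choose powers of two $\tau\in(N_x/2,N_x]$ and $\gamma\in(N_x^{-8}/2,N_x^{-8}]$. Take $V=\gamma\sigma$ with $\sigma\in\cF_2(\tau)$. Let $\hat\bG$ be the block of $\bG^r=\bA_J^{-1}$ on the first $2W$ layers. The same block of the perturbed inverse is $(I-\gamma\hat\bG\bSigma)^{-1}\hat\bG$. We have $\|\hat\bG\|_2\le W^2$ and $\|\bSigma\|_2\le2$, and $\hat\bG$ is symmetric. The Neumann series therefore gives, at every target,
\[
\bigl[(\bA_J-\diag(V))^{-1}\bigr]_{zz}=\bG^r_{zz}+\gamma\sum_v(\bG^r_{zv})^2\sigma_v+O(\gamma^2W^6).
\]
By Property~\ref{prop:sep}, two distinct inputs give values that differ at some target by at least $N_x^{-9}/7200-O(N_x^{-10})$. For large $N_x$, this exceeds $2N_x^{-10}$. Finally, $\log|\cF_2(\tau)|=\Omega(N_x^2\log N_x)$.
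\end{proof}

\section{Proof of the compression bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We describe the message from left to right; the other is symmetric. The right side computes the contribution of its own sources exactly. All terms of~\eqref{eq:rho} are nonnegative, so it suffices to give the contribution of the left sources to relative error $\eps$.

Put $d=N_x$. By Property~\ref{prop:rank}, there are vectors in $\mathbb C^d$, known to both sides, such that $\bG^r_{zv}=r_z^\dagger\ell_v$ for $v$ on the left and $z$ on the right. The required numbers are
\[
r_z^\dagger Xr_z,\qquad X=\sum_v\sigma_v\ell_v\ell_v^\dagger .
\]
The matrix $X$ plays the role of the block $\cR$. The message has three parts.

\emph{A coarse approximation.} Apply Property~\ref{prop:sparse} to the matrices $\sigma_v\ell_v\ell_v^\dagger\oplus(1)$ of order $d+1$, for those $v$ with $\sigma_v>0$. The extra coordinate ensures that $s_v\le2n$. For $s_v>0$, let $\beta_v$ be $\lceil s_v\rceil\sigma_v$ rounded up to a power of two. Then
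\[
X_0=\sum_{s_v>0}\beta_v\ell_v\ell_v^\dagger\qquad\text{satisfies}\qquad X\preceq X_0\preceq6X .
\]
The left side sends the $O(d)$ indices and exponents. Each exponent has magnitude $O(n)$, so this takes $O(d\log n)$ bits.

Both sides now restrict to the range of $X_0$, which contains every $\ell_v$ with $\sigma_v>0$. They replace $\ell_v$ by $X_0^{-1/2}\ell_v$, using the pseudoinverse, and $r_z$ by $X_0^{1/2}r_z$. The required numbers are unchanged, and now $\frac16I\preceq X\preceq I$. Zero vectors can be ignored. Let $P_v$ and $Q_z$ be the orthogonal projectors onto $\ell_v$ and $r_z$. Both sides know them, and each has Frobenius norm one.

\emph{A sample of the sources.} We have $X=\sum_v\sigma_v\|\ell_v\|^2P_v$, and the coefficients sum to $\tr X\le d$. So $X/d$ is the mean of a random matrix whose values are $0$ or one of the $P_v$. Let $Y$ be $d$ times the average of $k$ independent copies. The expectation of $\|X-Y\|_F^2$ is at most $d^2/k$. The left side chooses an outcome that meets this bound.

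\emph{A list of corrections.} Let $\eta=\eps/6$. While some $z$ has $|\tr Q_z(X-Y)|>\eta$, the left side adds $\pm\eta Q_z$ to $Y$, with the sign of that trace. Each step lowers $\|X-Y\|_F^2$ by more than $\eta^2$. There are thus at most $d^2/(k\eta^2)\le k$ steps. At the end, for every $z$,
\[
|r_z^\dagger(X-Y)r_z|\le\eta\|r_z\|^2\le\eps\,r_z^\dagger Xr_z .
\]

The final $Y$ is a sum of at most $2k$ terms, each of the form $(d/k)P_v$ or $\pm\eta Q_z$. There are at most $2n$ possible terms, and their order is irrelevant. So $Y$ is specified by one of at most $\binom{2n+2k}{2k}$ multisets. The left side sends this multiset, and the right side uses $r_z^\dagger Yr_z$.

For the last assertion, use $\log\binom{a+b}{a}\le a\log(e(a+b)/a)$. Take $a=2k$ when $\eps\ge1/N_x$, and $a=2n$ otherwise. If $n=O(N_x^2)$, the result is $O(\cI)$ in both cases, and $N_x\log n=O(\cI)$ as well.
\end{proof}

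\end{document}
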